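# Broadcast Networks over Graphs: a Decidable Hierarchy of Under-Approximations and a Trichotomy for Receptive and Deaf-Start Disciplines

Claude

*Autonomous unpublished manuscript*

## Abstract

In a broadcast network, identical finite-state processes sit on a static graph and send messages to their neighbors. Coverability, the question whether some graph lets a process reach a given state, is undecidable. Guillou, Sangnier and Sznajder showed that it stays so when processes alternate at most six times between broadcasting and receiving.

We bound another quantity, the *lead* of a process: the number of its broadcasts before its last switch from receiving to broadcasting. Every execution has finite lead, and lead 0 already includes all 2-phase-bounded protocols. Coverability by executions of lead at most $k$ is ExpSpace-complete for every fixed $k$, and 2ExpSpace-complete when $k$ is given in unary.

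We then consider *disciplines*, finite automata that restrict the order of broadcasts and receptions. We treat those that allow receptions everywhere, as phase bounds do, and those that forbid them in the initial state, as the wait-only restriction does. For each of them coverability is in P, ExpSpace-complete or undecidable, and three patterns in the automaton tell which. A discipline of the first kind that lets a message be sent is decidable exactly when it bounds the lead.

## 1 Introduction

*Verifying networks of identical processes.* A distributed protocol is usually meant to work for any number of participants, so its verification concerns infinitely many systems at once. The basic safety question, coverability, asks whether in one of them some process can reach an error state. It is decidable for finite-state processes that communicate by rendez-vous [9] or by broadcasts heard by everyone [8]. Delzanno, Sangnier and Zavattaro [7] placed the processes on an arbitrary static graph, so that a broadcast only reaches the neighbors of its sender, and proved that coverability becomes undecidable. Bounding the length of simple paths restores decidability [7], but at a cost far beyond primitive recursive [2, 3].

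*Under-approximations.* Another response is to leave the graph free and to bound a parameter of the executions. The parameter should be finite on every execution and give a decidable problem for every bound. Raising the bound then finds every bug eventually. The number of context switches plays this role for concurrent recursive programs [14, 1].

Guillou, Sangnier and Sznajder [10] looked for such a parameter in broadcast networks. They proposed the number $k$ of phases in which a process only broadcasts or only receives. They proved that coverability is ExpSpace-complete for $k=1$ and decidable for $k=2$, but undecidable for $k\ge 6$. Phases therefore give only the first levels of a hierarchy.

For rendez-vous on trees, Delpy, Muscholl and Sutre [5] recently obtained a full hierarchy, which is ExpSpace-complete for fixed bounds and 2ExpSpace-complete in general. They bound the alternations between synchronizing with the parent and with the children. A broadcast, however, reaches the parent and all the children at once.

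*Restricting the order of actions.* A phase bound is one of many ways to restrict the order of broadcasts and receptions. Another is the wait-only restriction, studied on cliques in [11], in which no state can do both. Each is described by a small automaton, which we call a *discipline*. As observed in [10], an under-approximation must never block a reception. We call a discipline *receptive* if it allows receptions everywhere. Wait-only protocols instead have a *deaf start*: their initial state receives nothing.

*Our contributions.* We give a decidable hierarchy for broadcast networks over graphs. We also show that no receptive discipline that lets a message be sent goes beyond it while remaining decidable.

The parameter is the *lead*, defined in Section 3. Bounding it restricts neither the graph, nor the number of receptions, nor the total number of broadcasts of a process. In Section 5 we prove that coverability with lead at most $k$ is ExpSpace-complete for each fixed $k$ and 2ExpSpace-complete for $k$ in unary (Theorem 5.11).

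In Sections 4 and 6 we determine, for every receptive discipline and every deaf-start discipline, whether coverability is in P, ExpSpace-complete or undecidable (Theorem 6.5). The phase bounds left open in [10] are instances, and so are wait-only protocols over graphs. Other disciplines are not classified, and Proposition 4.3 shows that our criterion does not extend to all of them.

Several ideas come from [10]: the reduction to trees, the use of receptions to punish wrong guesses, colors modulo 3, and the remark that children cannot help a process broadcast during its last broadcast phase. Counting processes with a vector addition system goes back to [9]. Summaries of bounded length are standard in context-bounded analysis, see [12]. Our 2ExpSpace lower bound starts from the succinct Petri nets of [4], as does the one in [5]. The saturation of Section 6.1 is in the spirit of [6, 11].

## 2 Preliminaries

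### 2.1 Networks of processes

A *protocol* is a tuple $P=(Q,\Sigma,q_{in},\Delta)$ of finitely many states, finitely many messages, an initial state and transitions $(q,\alpha,q')$. The label $\alpha$ is a broadcast $!!m$, a reception $?m$ (with $m\in\Sigma$) or the internal action $\tau$.

We write $q\leadsto_m q'$ in two cases. Either $(q,?m,q')\in\Delta$, and the process *receives* $m$. Or $q'=q$ and no $?m$-transition leaves $q$, and the process *ignores* $m$. In both cases it *hears* $m$.

A *topology* is a finite undirected graph without loops, whose vertices are called processes. An *execution* starts with every process in $q_{in}$ and has finitely many steps. In a step, either one process takes an internal transition, or one process takes a transition $!!m$ and all its neighbors hear $m$. Each process thus follows a path of $P$. Ignored messages do not appear on this path.

### 2.2 Verification problem

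A state is *coverable* if some process reaches it in some execution over some topology. The problem Cover asks, given $P$ and $q_f\in Q$, whether $q_f$ is coverable.

**Theorem 2.1** ([10, Section 2]). *Every coverable state is reached by the root in some execution over a rooted tree.*

A *VASS* is a finite automaton with counters over $\mathbb N$, initially zero. Each transition increments a counter, decrements a positive counter, or leaves the counters unchanged.

**Theorem 2.2** ([13, 15]). *Reachability of a control state in a VASS is ExpSpace-complete.*

To *move a token* is to decrement a counter and then increment one. In a *labelled* VASS, transitions may also read letters, and acceptance is by control state.

Whether several labelled VASS accept a common word reduces in polynomial time to control state reachability. Indeed, one stores the control state of each factor as the position of a token, and lets the factors read each letter in turn.

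## 3 Lead-Bounded Executions and Disciplines

The *profile* of a path of $P$ is the word over $\{b,r\}$ that has a $b$ for each broadcast and an $r$ for each reception.

**Definition 3.1.** An occurrence of $b$ in a profile is *early* if it is the first letter of a subsequence $brb$. The *lead* of a path is the number of early letters in its profile. The lead of an execution is the largest lead of the path of a process.

The problem LeadCover asks, given $P$, $q_f$ and $k$ in unary, whether some execution of lead at most $k$ covers $q_f$. A state is coverable if and only if this holds for some $k$. The profiles of lead 0 are those of $r^*b^*r^*$, which include all profiles of 2-phase-bounded protocols.

**Definition 3.2.** A *discipline* $\mathcal D$ is a finite directed graph with edges labelled $b$, $r$ or $\tau$, and an initial node $s_{in}$ from which all nodes are reachable. A protocol *obeys* $\mathcal D$ if there is a map $h$ from states to nodes such that:

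- $h(q_{in})=s_{in}$;
- broadcasts are mapped to $b$-edges and receptions to $r$-edges;
- each internal transition is mapped to a $\tau$-edge or has both ends mapped to the same node.

Cover$(\mathcal D)$ is Cover for protocols given together with such a map.

A node is *deaf* if no $r$-edge leaves it. The discipline is *receptive* if no node is deaf, and *deaf-start* if $s_{in}$ is deaf. It is *live* if some path from $s_{in}$ is labelled in $\tau^*b$. If it is not live, no message is ever sent and Cover$(\mathcal D)$ is graph reachability. Paths of $\mathcal D$ have profiles and leads, just as paths of $P$ do.

**Definition 3.3.** A path of $\mathcal D$ is *alert* if none of its inner nodes is deaf. We name three kinds of alert paths.

- A *relay* is an alert path $\gamma\beta$, where $\gamma$ is a closed path that begins with a $b$-edge, and $\beta$ contains an $r$-edge and ends with a $b$-edge.
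- A *pair* is an alert path of at least two edges that begins and ends with a $b$-edge.
- A *lasso* is an alert path $\beta\gamma$, where $\beta$ begins with a $b$-edge and $\gamma$ is a closed path that begins with an $r$-edge.

**Example 3.4.** For $k\ge1$, the $k$-phase-bounded protocols of [10] are defined by a live receptive discipline. Its nodes are $Q_0=Q_0^b=Q_0^r$ and $Q_i^b,Q_i^r$ for $1\le i\le k$. For $i\geq 1$ there is a $b$-loop on $Q_i^b$ and an $r$-loop on $Q_i^r$. The other edges are $Q_i^b\xrightarrow{r}Q_{i+1}^r$ and $Q_i^r\xrightarrow{b}Q_{i+1}^b$ for $i<k$, and $Q_k^b\xrightarrow{r}Q_k^r$. This discipline has a pair and a lasso. It has a relay exactly when $k\ge3$.

Wait-only protocols obey a deaf-start discipline with two nodes. From the initial node, $b$-edges and $\tau$-edges lead to both nodes. From the other, $r$-edges lead to both nodes. There is no pair and no relay.

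**Lemma 3.5.** *Let $\mathcal D$ have $n$ nodes.*

1. *If $\mathcal D$ has no relay, every alert path has lead at most $n$.*
2. *If $\mathcal D$ has no pair, every alert path has at most one $b$-edge.*
3. *If $\mathcal D$ has no lasso, every alert path that begins with a $b$-edge has at most $n$ $r$-edges.*

*Proof.* Subpaths of alert paths are alert, which gives (2). For (1), two out of $n+1$ early $b$-edges have the same source. They delimit a closed path, which is followed by an $r$-edge and later by a $b$-edge. This is a relay. For (3), two out of $n+1$ $r$-edges have the same source, which gives a lasso. ∎

The next table gives the classification for live disciplines that are receptive or deaf-start.

| Patterns in $\mathcal D$ | Cover$(\mathcal D)$ | Examples |
|---|---|---|
| a relay | undecidable | 3 or more phases |
| no relay, but a pair and a lasso | ExpSpace-complete | 1 or 2 phases; lead at most $k$ |
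| no relay, and no pair or no lasso | in P | wait-only; one broadcast per process |

## 4 Undecidability Results

### 4.1 Building a protocol along a discipline

Fix a live discipline $\mathcal D$. The protocols of our reductions are unions of *roles*. From $q_{in}$, a process picks a role by an internal transition that stays at $s_{in}$. A role follows a prescribed path of $\mathcal D$ and may repeat a closed part of it. Its states record the position on this path and some finite data.

Some edges of the path are *marked* with an action. On an unmarked $b$-edge the process broadcasts $\mathsf{noise}$, which nobody can receive. On an unmarked $r$-edge it receives $\mathsf{tick}$. On a $\tau$-edge it moves internally. Ticks come from the *feeder* role, which follows a path labelled in $\tau^*b$, broadcasts $\mathsf{tick}$ and stops.

A state mapped to a node $s$ that is not deaf can be made to *fail* on a message $m$. Its only $?m$-transition then leads to a state without outgoing transitions, mapped to an $r$-successor of $s$. A protocol built in this way obeys $\mathcal D$.

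Whenever we construct an execution, all processes pick their roles first. Each process gets one private feeder, attached as a leaf, for each tick it needs. It can then cross unmarked edges at will without affecting the others.

### 4.2 Comparing words without receiving them

We reduce from the following form of the finite tiling problem. The input consists of an alphabet $A$, a relation $V\subseteq A\times A$, and three regular languages $L_{\rm first},L_{\rm mid},L_{\rm last}\subseteq{\vdash}A^*{\dashv}$. We add the pairs $(\vdash,\vdash)$ and $(\dashv,\dashv)$ to $V$. Two words *match* if they have the same length and are related by $V$ letter by letter. A *solution* is a sequence $w_1,\dots,w_n$ with $n\ge 2$, in which $w_1\in L_{\rm first}$, $w_n\in L_{\rm last}$, the other words are in $L_{\rm mid}$, and each word matches the next.

The existence of a solution is undecidable. To see this, let a word carry two successive configurations of a Turing machine on two tracks, and let $V$ equate the second track of a word with the first track of the next.

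Let $\gamma\beta$ be a relay. There is one role for each *color* $c\in\mathbb Z_3$ and each *kind* (first, mid or last). The role walks from $s_{in}$ to the relay. It then guesses a word $a_0a_1\cdots a_\ell$ of the language of its kind, and goes round $\gamma$ once for each letter. In round $j$, the first edge of $\gamma$ broadcasts the *row message* $(c,\,j\bmod 2,\,a_j)$.

Finally the role follows $\beta$. One $r$-edge of $\beta$ receives $\mathsf{done}_{c-1}$, except for the first kind, where it is unmarked. The last edge broadcasts $\mathsf{done}_c$, except for the last kind, where it is unmarked and leads to $q_f$.

From just after its first row message until just before its last edge, the process is at inner nodes of the relay, which are not deaf. During this period it remembers the last row message $(c,p,a)$ it has sent, and:

- **(G1)** it fails on $(c+1,p',a')$ unless $p'=p$ and $(a,a')\in V$;
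- **(G2)** it fails on $(c-1,p',a')$ unless $p'\ne p$ and $a'\ne{\vdash}$.

Row messages are otherwise ignored. Additional neighbors can thus make a process fail, but cannot help it through these checks.

**Lemma 4.1.** *In any execution, if $v$ receives a $\mathsf{done}$ message from $u$, then the word of $u$ matches the word of $v$.*

*Proof.* The color of $v$ is that of $u$ plus one. At the time of this reception, both processes have sent all their row messages $u_0,u_1,\dots$ and $v_0,v_1,\dots$, and neither has failed. We show that these messages were sent in the order $u_0v_0u_1v_1\cdots$, with the letters of $u_j$ and $v_j$ related by $V$.

By (G2) at $v$, the message $u_0$ precedes $v_0$. By (G1) at $u$, the last letter sent by $u$ before $v_0$ is $\vdash$. So the order begins with $u_0v_0$.

Suppose the claim holds up to $u_jv_j$. If one of the two letters is $\dashv$, so is the other, and we are done. Otherwise both processes send another row message. By (G1) and parity, the next one is not $v_{j+1}$, so it is $u_{j+1}$. By (G2) and parity, the following one is not $u_{j+2}$, so it is $v_{j+1}$. By (G1), their letters are related by $V$. ∎

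**Theorem 4.2.** *If $\mathcal D$ is live and has a relay, then* Cover$(\mathcal D)$ *is undecidable.*

*Proof.* Suppose a process reaches $q_f$. It is of the last kind, and has received $\mathsf{done}$ from a process of the first or mid kind. A process of the mid kind has itself received $\mathsf{done}$ earlier. Going back in time, we reach a process of the first kind. By Lemma 4.1, the words along this chain form a solution.

Conversely, let $w_1,\dots,w_n$ be a solution. Take a line $v_1,\dots,v_n$ with feeders, where $v_i$ has color $i\bmod 3$ and the appropriate kind. For $j=0,1,\dots$, let $v_1,\dots,v_n$ in turn go round $\gamma$ and send letter $j$ of their words.

When $v_i$ sends letter $j$, the process $v_{i-1}$ has last sent its letter $j$, so (G1) lets it ignore the message. The process $v_{i+1}$ has last sent its letter $j-1$ or has sent none, so it ignores the message too.

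Afterwards each of $v_2,\dots,v_n$ advances to its marked reception. Then $v_1$ completes $\beta$, which lets $v_2$ complete $\beta$, and so on until $v_n$ reaches $q_f$. ∎

A variant of the reduction shows that relays are not the only cause of undecidability among arbitrary disciplines. Let $\mathcal D_1$ consist of a $b$-loop on $s_{in}$ and a path $s_{in}\xrightarrow{r}s_1\xrightarrow{b}s_2$. It has no relay, because $s_1$ is deaf. It is neither receptive nor deaf-start.

**Proposition 4.3.** Cover$(\mathcal D_1)$ *is undecidable. In particular,* Cover *is undecidable for protocols in which every process receives at most one message.*

*Proof.* Use the same roles, with $\gamma$ the loop and $\beta$ the path, and replace (G1) and (G2) as follows. The state $q_{in}$ fails on every row message. From the choice of its role until its last row message, a process knows the *next* row message $(c,p,a)$ it will send. It fails on $(c-1,p',a')$ unless $p'=p$ and $(a',a)\in V$. It fails on $(c+1,p',a')$ unless $p'\neq p$ and $a\ne{\vdash}$.

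The execution built from a solution is still valid. Lemma 4.1 also remains true. The message $u_0$ precedes $v_0$, since otherwise $u$ fails. After $u_0v_0\cdots u_j$, the process $v$ has checked that the letters of $u_j$ and $v_j$ are related by $V$, and it would fail on $u_{j+1}$. So $v_j$ comes next. If these letters are not $\dashv$, then $u$ would now fail on $v_{j+1}$, so $u_{j+1}$ comes next. ∎

## 5 Cover for Lead-Bounded Executions

The algorithm works on trees and has three steps. We first describe a subtree by the word of messages that cross its top edge. We then show that, below the root, words of length at most $2k$ carry enough information. Finally we treat the root, by contracting its last broadcast phase into a single letter.

### 5.1 Describing a tree locally

A *local automaton* is a finite automaton whose steps are labelled $\tau$, $!m$, $\mathrm{par}(m)$ or $\mathrm{ch}(m)$. The last two stand for hearing $m$ from the parent and from a child. A protocol defines a local automaton on its own states. It has a step $\tau$ or $!m$ for each internal or broadcast transition, and steps $\mathrm{par}(m)$ and $\mathrm{ch}(m)$ from $q$ to $q'$ whenever $q\leadsto_m q'$.

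A *run* is a path from the initial state in which each ch-step is assigned a positive integer. The integers that occur are the *children* of the run. A run defines words over the letters ${\uparrow}m$ and ${\downarrow}m$:

- its *upper trace* has ${\uparrow}m$ for each step $!m$, and ${\downarrow}m$ for each step $\mathrm{par}(m)$;
- the *trace of child $j$* has ${\downarrow}m$ for each step $!m$, and ${\uparrow}m$ for each step $\mathrm{ch}(m)$ assigned to $j$.

A run is *$X$-supported* if the traces of all its children belong to $X$. For a given protocol, let $\mathit{Tr}_0=\emptyset$, and let $\mathit{Tr}_{n+1}$ be the set of upper traces of $\mathit{Tr}_n$-supported runs. This sequence is increasing, and we call its union $\mathit{Tr}$.

A set of words is *closed* if it is closed under taking prefixes and under appending ${\downarrow}$-letters. By induction each $\mathit{Tr}_n$ is closed, since runs can be truncated and par-steps are always available. Hence $\mathit{Tr}$ is closed.

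**Lemma 5.1.** *A state is coverable if and only if some $\mathit{Tr}$-supported run without par-steps ends in it.*

*Proof.* Call an execution over a rooted tree *open* if the root may also hear arbitrary messages from outside. An open execution induces a run at the root, with a par-step for each outside message. By Theorem 2.1, it suffices to show that the runs so induced are exactly the $\mathit{Tr}$-supported ones.

Restrict an open execution to the subtree of a child $j$ of the root. The result is an open execution whose upper trace is the trace of child $j$. By induction on the height, induced runs are therefore $\mathit{Tr}$-supported.

Conversely, a $\mathit{Tr}$-supported run is $\mathit{Tr}_n$-supported for some $n$, and we argue by induction on $n$. For each child $j$, take an open execution whose upper trace is the trace of $j$. Put their trees under a new root, and follow the given run at this root.

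Consider a step of the run that contributes a letter to the trace of $j$. First perform, in the tree of $j$, all pending steps before the one that produces this letter. They produce no letter, so the new root does not hear them. Once this is done for all children concerned, perform the matching steps together as a single broadcast. Steps $\tau$ and par involve the root alone. This yields the required open execution. ∎

A *trace automaton* $\mathcal A$ is a finite automaton over the letters ${\uparrow}m,{\downarrow}m$, with $\varepsilon$-transitions, a set of initial states, and all states accepting. Let $[\mathcal A]$ be the set of words made of a word read by $\mathcal A$ followed by any ${\downarrow}$-letters.

**Lemma 5.2.** *Let $\mathcal C$ be a local automaton whose runs have at most $K$ broadcasts, and let $\mathcal A$ be a trace automaton. In time polynomial in $|\mathcal C|+|\mathcal A|+K$, one can build a labelled VASS with distinguished control states $\langle q,i\rangle$ and the following property. It can read $x$ and stop in some $\langle q,i\rangle$ if and only if some $[\mathcal A]$-supported run of $\mathcal C$ with upper trace $x$ ends in $q$.*

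*Proof.* The control holds the state $q$ of $\mathcal C$ and the number $i$ of broadcasts so far, and the VASS reads the upper trace. For each $i\le K$ there is a *layer* of counters, one for each state of $\mathcal A$.

The VASS first puts any number of tokens on initial states in layer 0. Tokens of the current layer $i$ may then move along $\varepsilon$-transitions at any time. A step $\mathrm{ch}(m)$ moves one token of layer $i$ along an ${\uparrow}m$-transition. A step $!m$ moves any number of tokens, one by one, from layer $i$ to layer $i+1$ along ${\downarrow}m$-transitions, and then increases $i$. Tokens left behind are never used again.

Given a computation, name the tokens and assign each ch-step to the token it moves. The trace of a token is read by $\mathcal A$ until the token is left behind, and has only ${\downarrow}$-letters afterwards. So the run is $[\mathcal A]$-supported.

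Conversely, given such a run, create one token per child. Move it along the part of its trace that $\mathcal A$ reads, and then leave it behind. ∎

### 5.2 Processes below the root

Fix $P$ and $k$. The protocol $P^k$ has *opening* states $(q,i)$ for $0\le i\le k$, *talking* states $(q,\mathsf t)$ and *closing* states $(q,\mathsf c)$. Its initial state is $(q_{in},0)$. Each $(q,\alpha,q')\in\Delta$ gives transitions labelled $\alpha$, whose second components change as follows.

| $\alpha$ | from $i$ | from $\mathsf t$ | from $\mathsf c$ |
|---|---|---|---|
| internal | $i$ | $\mathsf t$ | $\mathsf c$ |
| reception | $i$ | $\mathsf c$ | $\mathsf c$ |
| broadcast | $i+1$, if $i<k$ | $\mathsf t$ | none |

There is also an internal transition, the *switch*, from each $(q,i)$ to $(q,\mathsf t)$. The second components form a live receptive discipline, which $P^k$ obeys.

**Lemma 5.3.** *An execution of $P$ of lead at most $k$ covers $q_f$ if and only if some state $(q_f,\cdot)$ is coverable in $P^k$.*

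*Proof.* The states $q$ and $(q,\cdot)$ can receive the same messages, so executions of $P^k$ project to executions of $P$. Only broadcasts from opening states can be early, so the lead is at most $k$.

Conversely, write the profile of a process as $xy$, with $y$ its longest suffix in $b^*r^*$. If $x$ is not empty, then it ends with $r$ and $y$ contains a $b$. So every $b$ of $x$ is early, and there are at most $k$ of them. Let the process switch just after $x$. ∎

Until the end of Section 5.3, runs and $\mathit{Tr}$ refer to $P^k$. An *opening* is a run whose last step is the switch. Let $\mathit{Op}(X)$ be the set of pairs $(x,t)$ such that some $X$-supported opening has upper trace $x$ and ends in $t$. Such an $x$ has at most $k$ letters $\uparrow$, and the trace of each child of an opening has at most $k$ letters $\downarrow$.

Let $\mathcal T$ be the finite automaton on the talking and closing states that reads upper traces of paths without ch-steps. From every state it can read every ${\downarrow}$-letter.

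**Lemma 5.4.** *Let $X$ be closed. The upper traces of $X$-supported runs are the words $xy$ such that, for some $t$, $(x,t)\in \mathit{Op}(X)$ and $\mathcal T$ reads $y$ from $t$.*

*Proof.* Extending an opening without ch-steps only appends ${\downarrow}$-letters to the traces of its children. So every such $xy$ is the upper trace of an $X$-supported run.

Conversely, take an $X$-supported run, and append the switch if it has none. The part up to the switch is an $X$-supported opening. From the switch to the last broadcast after it, if there is one, the run stays in talking states. All messages heard in this period are therefore ignored, and its ch-steps can be deleted. The rest of the run contributes only ${\downarrow}$-letters to the upper trace, and $\mathcal T$ can read them. ∎

A *seed* is a pair $(x,t)$ with $|x|\le 2k$ and $t$ a talking state. For a set $H$ of seeds, the trace automaton $\mathcal A_H$ consists of $\mathcal T$ together with, for each $(x,t)\in H$, a fresh path that starts in an initial state, reads $x$ and ends in $t$. Define
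$$H_0=\emptyset,\qquad H_{n+1}=\{\text{seeds that belong to }\mathit{Op}([\mathcal A_{H_n}])\}.$$
This sequence is increasing. From now on, $H$ denotes its limit.

**Lemma 5.5.** *We have $\mathit{Op}(\mathit{Tr})=\mathit{Op}([\mathcal A_H])$, and $H$ is the set of seeds in $\mathit{Op}(\mathit{Tr})$.*

*Proof.* We prove $\mathit{Op}(\mathit{Tr}_n)=\mathit{Op}([\mathcal A_{H_n}])$ by induction. For $n=0$, both $\mathit{Tr}_0$ and $[\mathcal A_{H_0}]$ are empty.

If the equality holds for $n$, then $H_{n+1}$ is the set of seeds in $\mathit{Op}(\mathit{Tr}_n)$. By Lemma 5.4 and closedness, $[\mathcal A_{H_{n+1}}]\subseteq \mathit{Tr}_{n+1}$.

Now take a word of $\mathit{Tr}_{n+1}$ with at most $k$ letters $\downarrow$, and write it $xy$ as in Lemma 5.4. Then $|x|\le2k$, so the word is in $[\mathcal A_{H_{n+1}}]$. The two sets thus agree on all words that can be traces of children of an opening. This gives the equality for $n+1$. The lemma follows by taking unions. ∎

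Apply Lemma 5.2 to the openings and to $\mathcal A_H$, and continue with $\mathcal T$ after the switch. By Lemma 5.5, the resulting labelled VASS $\mathcal W$ has the following property.

> **(W)** $\mathcal W$ can read $z$ and stop in a state $t'$ of $\mathcal T$ if and only if $z=xy$, where $(x,t)\in \mathit{Op}(\mathit{Tr})$ and $\mathcal T$ reads $y$ from $t$ to $t'$.

By Lemma 5.4 these words $z$ are exactly those of $\mathit{Tr}$, including those with many ${\downarrow}$-letters.

### 5.3 The root

The root may reach the target in a closing state. Its children must then be followed through a talking stage with unboundedly many broadcasts, so Lemma 5.2 does not apply directly. However, the root ignores its children during this stage. They evolve independently once the path of the root is fixed.

A *monologue* is a path $\pi=s_0\xrightarrow{\alpha_1}\cdots\xrightarrow{\alpha_n}s_n$ of $P^k$ through talking states. A word *fits* $\pi$ if it has the form $u_0d_1u_1\cdots d_nu_n$, where:

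- $d_i={\downarrow}m$ if $\alpha_i={!!m}$, and $d_i=\varepsilon$ if $\alpha_i=\tau$;
- $u_i$ consists of letters ${\uparrow}m$ such that $s_i$ ignores $m$.

If a part of a run has no par-steps and stays in talking states, then it follows a monologue, and its contribution to the trace of each child fits this monologue. Conversely, any finitely many words that fit $\pi$ are the contributions of one such part: in each $s_i$, let the children speak one after the other.

Let $\#$ be a fresh message. There are two kinds of *facts*.

- A pair $(t,t')$ of states of $\mathcal T$. It *holds for* $\pi$ if $\mathcal T$ reads, from $t$ to $t'$, some word that fits $\pi$.
- A triple $(x,y,t)$ with $|x|\le2k$, $|y|\le k$ and $t$ a state of $\mathcal T$. It *holds for* $\pi$ if $\mathcal W$ can read $xzy$ and stop in $t$, for some $z$ that fits $\pi$.

For a set $B$ of facts, extend $\mathcal A_H$ to a trace automaton $\mathcal A_{H,B}$. Each pair $(t,t')\in B$ adds a transition from $t$ to $t'$ that reads ${\downarrow}\#$. Each triple $(x,y,t)\in B$ adds a fresh path that starts in an initial state, reads $x\,{\downarrow}\#\,y$ and ends in $t$.

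**Lemma 5.6.** *Let $\pi$ be a monologue. Let $x$ have at most $k$ letters $\downarrow$, let $y$ have none, and let neither contain $\#$.*

1. *If $B$ is the set of all facts that hold for $\pi$, and $xzy\in \mathit{Tr}$ for some $z$ that fits $\pi$, then $x\,{\downarrow}\#\,y\in[\mathcal A_{H,B}]$.*
2. *If all facts of $B$ hold for $\pi$, and $x\,{\downarrow}\#\,y\in[\mathcal A_{H,B}]$, then $xzy\in \mathit{Tr}$ for some $z$ that fits $\pi$.*

*Proof.* (1) By Lemma 5.4, $xzy=x'y'$, where $(x',t)\in \mathit{Op}(\mathit{Tr})$ and $\mathcal T$ reads $y'$ from $t$.

Suppose $x'$ is a prefix of $x$. Then $|x'|\le 2k$, so $(x',t)\in H$. The path of $\mathcal T$ reads the factor $z$ between two states $t_1$ and $t_2$. Then $(t_1,t_2)\in B$, and we replace this part of the path by the ${\downarrow}\#$-transition.

Otherwise $x$ is a prefix of $x'$. Write $y=y_1y_2$, where $y_1$ is the possibly empty part of $y$ that lies in $x'$. Since $x'$ has at most $k$ letters $\uparrow$, we have $|x|\le2k$ and $|y_1|\le k$. Since $x'$ is a prefix of $xzy_1$, property (W) shows that $\mathcal W$ can read $xzy_1$ and stop in a state $t_1$ from which $\mathcal T$ reads $y_2$. So $(x,y_1,t_1)\in B$, which gives the claim.

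(2) Suppose first that $\mathcal A_{H,B}$ reads the whole word. If ${\downarrow}\#$ is read on a transition given by a pair, substitute a word $z$ that witnesses this fact. We obtain a word read by $\mathcal A_H$, hence in $\mathit{Tr}$.

If ${\downarrow}\#$ is read on the path of a triple $(x,y_1,t)$, take a word $z$ that witnesses this fact. Either $y$ is a prefix of $y_1$, or $y=y_1y_2$ and $\mathcal T$ reads $y_2$ from $t$. In both cases $xzy\in \mathit{Tr}$, by (W) and closedness.

It remains to treat the case where ${\downarrow}\#$ is among the appended ${\downarrow}$-letters. Then $y=\varepsilon$. The prefix of $x$ that $\mathcal A_{H,B}$ reads is a prefix of a word of $\mathit{Tr}$, so $x\in \mathit{Tr}$ by closedness. Take the word $z$ that fits $\pi$ with all $u_i$ empty. Then $xz\in \mathit{Tr}$. ∎

For talking states $s$ and $s'$, let $\mathcal C_{s,s'}$ be the following local automaton. It performs an opening without par-steps that ends in $s$, then a step $!\#$, and then continues from $s'$ with $\tau$-steps and ch-steps only. Its runs have at most $k+1$ broadcasts.

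**Lemma 5.7.** *Some state $(q_f,\cdot)$ is coverable in $P^k$ if and only if there are $s$, $s'$ and a set $B$ of facts such that:*

1. *all facts of $B$ hold for one and the same monologue from $s$ to $s'$;*
2. *some $[\mathcal A_{H,B}]$-supported run of $\mathcal C_{s,s'}$ takes the step $!\#$ and ends in a state $(q_f,\cdot)$.*

*Proof.* Take a run given by Lemma 5.1, and append the switch if it has none. Cut it into three parts. The first is its opening, which ends in some $s$. The second extends to the last broadcast after the switch, is empty if there is none, and ends in some $s'$. The third has no broadcast.

The second part follows a monologue $\pi$. Let $B$ be the set of all facts that hold for $\pi$, and replace the second part by $!\#$. By Lemma 5.6(1), the result satisfies condition 2.

Conversely, take $\pi$ and a run as in the two conditions. By Lemma 5.6(2), for each child with trace $x_j\,{\downarrow}\#\,y_j$ there is a word $z_j$ that fits $\pi$ with $x_jz_jy_j\in \mathit{Tr}$. Replace $!\#$ by a part that follows $\pi$ and contributes $z_j$ to the trace of each child $j$. The resulting run is $\mathit{Tr}$-supported, and Lemma 5.1 applies. ∎

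**Lemma 5.8.** LeadCover *can be decided in space $2^{N}$, where $N=(|P|+k+2)^{O(k+1)}$.*

*Proof.* The numbers of seeds and of facts are bounded by $(|P|+k+2)^{O(k+1)}$. So are the sizes of all the automata and VASS above.

We compute $H$ by iteration. Testing whether a seed belongs to $H_{n+1}$ is a control state reachability question, by Lemma 5.2. We then enumerate $s$, $s'$ and $B$. Condition 2 of Lemma 5.7 is again such a question.

For condition 1, view a monologue as a word of transitions of $P^k$. For each fact, the monologues from $s$ to $s'$ for which it holds are accepted by a labelled VASS. This VASS simulates $\mathcal T$ or $\mathcal W$. It keeps in its control the current state $s_i$ and, for a triple, the position in $x$ or $y$. It produces $x$, $y$ and the words $u_i$ silently, and produces $d_i$ when it reads the $i$-th transition. Condition 1 says that these VASS accept a common monologue from $s$ to $s'$.

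All questions are thus control state reachability questions in VASS of size $(|P|+k+2)^{O(k+1)}$. We conclude by Theorem 2.2 and Lemmas 5.3 and 5.7. ∎

### 5.4 A matching lower bound

A *transducer-defined Petri net* has as places the words of $A^\ell$, for an alphabet $A$. It is given by two words $w_{in},w_f\in A^\ell$ and three *rules*, of types $(i,o)=(1,1)$, $(1,2)$ and $(2,1)$. A rule of type $(i,o)$ is a finite automaton over $A^{i+o}$. Each tuple of words of length $\ell$ that it accepts is a transition of the net. It takes a token from each of the first $i$ words and puts one on each of the last $o$ words. Whether a repeated word counts once or twice is immaterial, since the automata can test equality.

**Theorem 5.9** ([4]). *It is 2ExpSpace-hard to decide whether such a net, started with one token on $w_{in}$, can put a token on $w_f$.*

We represent each token by a process that spells its place twice, when it is created and when it is consumed. The process is too small to remember the place, so its neighbors check the two spellings, one position each.

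**Lemma 5.10.** LeadCover *is 2ExpSpace-hard.*

*Proof.* Add a rule of type $(0,1)$ that accepts only $w_{in}$, to be fired first and only once. Add a rule of type $(1,0)$ that accepts only $w_f$, to be fired last. The net now starts empty.

The *public* messages are $\mathsf{put}(s,j,a)$, $\mathsf{take}(s,j,a)$ and $\mathsf{valid}(s)$, for a *slot* $s\in\{1,2\}$, an *index* $1\le j\le\ell$ and $a\in A$. There are also messages $\mathsf{ok}(j)$. The state $q_{in}$ fails on every public message. There are three kinds of roles.

- A *token* chooses a slot $s$ and broadcasts $\mathsf{put}(s,1,a_1),\dots,\mathsf{put}(s,\ell,a_\ell)$ for arbitrary letters. It then chooses a slot $s'$ and broadcasts $\mathsf{take}(s',1,a'_1),\dots,\mathsf{take}(s',\ell,a'_\ell)$, again for arbitrary letters. Finally it receives $\mathsf{ok}(1),\dots,\mathsf{ok}(\ell)$ and broadcasts $\mathsf{valid}(s')$.
- A *$j$-witness* receives some $\mathsf{put}(\cdot,j,a)$, then some $\mathsf{take}(\cdot,j,a)$ with the same letter, and then broadcasts $\mathsf{ok}(j)$. Until this broadcast, it fails on every put or take message of index $j$ that it is not waiting for.
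- The *controller* never broadcasts. To fire a rule of type $(i,o)$, it proceeds as follows for $j=1,\dots,\ell$. It receives take messages of index $j$ in slots $1,\dots,i$, then put messages of index $j$ in slots $1,\dots,o$, and feeds their letters to the automaton of the rule. If the automaton accepts, it receives $\mathsf{valid}(1),\dots,\mathsf{valid}(i)$. It fails on every public message that it is not waiting for, and enters $q_f$ after the last rule.

The protocol has polynomial size, and all its paths have lead at most $k=2\ell$.

A firing sequence is simulated on a tree of height two. The controller is the root and has one child for each token ever created. Each of these has its own $\ell$ witnesses.

Conversely, suppose a controller reaches $q_f$. Then it has received every public message sent by its neighbors so far. In a fixed slot, the indices of the put messages it receives run through $1,\dots,\ell$ repeatedly. Each neighbor sends these indices in order and at most once. By induction, no neighbor is in the middle of this sequence when a block begins, so each block comes from a single token. Likewise, each block of take messages comes from a single token, together with the valid message that ends it.

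Such a token has received $\mathsf{ok}(j)$ from a neighboring witness after both its spellings. This witness heard both its messages of index $j$ and did not fail, so $a_j=a'_j$. The token therefore takes the word that it has put.

In a firing, all take messages of index 1 precede all put messages. So the word was put in an earlier firing. Distinct take blocks come from distinct tokens. Hence the controller has followed a firing sequence of the net. ∎

For fixed $k$, ExpSpace-hardness follows from that of 1-phase-bounded protocols [10], whose executions have lead 0. Together with Lemmas 5.8 and 5.10, this proves our first main result.

**Theorem 5.11.** LeadCover *is 2ExpSpace-complete when $k$ is given in unary, and ExpSpace-complete for every fixed $k\ge0$.*

## 6 Decidability Results for Disciplines without a Relay

### 6.1 Protocols with a deaf start

In a deaf-start discipline without a relay, the lead may be unbounded. We show that processes can be cut at their deaf states.

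Let $D\subseteq Q$ be a set of states without outgoing receptions, with $q_{in}\in D$. For $C\subseteq Q$, call a message *$C$-available* if it is broadcast by a transition that leaves a state of $C$. Let $\mathit{Ready}(C)$ be the set of states reachable from $C\cap D$ by internal transitions and receptions of $C$-available messages.

The protocol $P_C$ is obtained from $P$ in two steps. First delete all transitions that leave $D$. Then add a new initial state $\iota$, with a transition $(\iota,!!m,q')$ for each $(q,!!m,q')\in\Delta$ such that $q\in \mathit{Ready}(C)$.

**Lemma 6.1.** *Start from $C=\{q_{in}\}$. Repeatedly add to $C$ the set $\mathit{Ready}(C)$ and all states of $Q$ that are coverable in $P_C$. The limit is the set of coverable states of $P$.*

*Proof.* *Only coverable states are added.* Assume that all states of $C$ are coverable in $P$, and take an execution of $P_C$. Consider a process $v$ that leaves $\iota$. Its first transition comes from a state $q_v\in \mathit{Ready}(C)$. This state is reached from some $d_v\in C\cap D$ by a path without broadcasts that receives $C$-available messages $m_1,\dots,m_p$.

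Attach to $v$ a private topology in which $d_v$ is coverable, identifying $v$ with the covering process. For each $m_i$, add a private topology in which some process, a *sender*, reaches a state that can broadcast $m_i$. Join this sender to $v$.

For each $v$ in turn, first bring $v$ to $d_v$, and then prepare its senders. Whenever a private topology is run, all processes outside it that hear something are in $q_{in}$ or in some $d_u$. These states are in $D$, so the preparations do not interfere.

Now replay the execution of $P_C$. Until its first broadcast, $v$ ignores everything in $d_v$, as it does in $\iota$, and its senders hear nothing. Just before this broadcast, let $v$ walk to $q_v$ with the help of its senders. No other process of the original topology hears them. From then on $v$ behaves as in $P_C$.

So the states of $Q$ covered in $P_C$ are coverable in $P$. The same preparation covers each state of $\mathit{Ready}(C)$.

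*All coverable states are added.* Let $C$ be the limit. We show by induction on the length of an execution of $P$ that all its states are in $C$. Assume this for the states that occur before the last step.

Cut the path of each process as follows. An *episode* begins with a broadcast made outside an episode. It ends when the process next enters $D$, or when the execution ends. Every broadcast thus belongs to an episode.

Outside episodes, a process starts from a state of $D$ and moves by internal transitions and receptions. By the induction hypothesis, the starting state is in $C$ and the received messages are $C$-available. So every state entered outside an episode, and the source state of every episode, is in $\mathit{Ready}(C)\subseteq C$.

Build a topology with one vertex per episode, where two episodes are adjacent if their processes are. Replay the execution in $P_C$, letting each vertex take the transitions of its episode. Before its episode the vertex is in $\iota$, and afterwards it is in $D$, so it ignores all messages at those times. This is an execution of $P_C$. Hence the states entered during episodes are in $C$ too. ∎

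### 6.2 Two polynomial cases

**Lemma 6.2.** Cover *is in P for protocols with at most one broadcast on each path from $q_{in}$.*

*Proof.* We use Section 5.1. Every word of $\mathit{Tr}$ has at most one letter $\uparrow$. Let
$$M=\{m: {\uparrow}m\in \mathit{Tr}\},\qquad M_a=\{m:{\downarrow}a\,{\uparrow}m\in \mathit{Tr}\}.$$
For $Y\subseteq\Sigma$, write $q\Rightarrow_Y q'$ if internal transitions and receptions of messages of $Y$ lead from $q$ to $q'$.

In a run that ends with its broadcast $!m$, each child has a trace ${\uparrow}m'\,{\downarrow}m$. This word is in $\mathit{Tr}_n$ if and only if ${\uparrow}m'$ is. Hence $M$ is the least set that contains $m$ whenever $q_{in}\Rightarrow_M q$ for some $q$ that can broadcast $m$. Likewise, $m\in M_a$ if and only if $q_{in}\Rightarrow_M q_1\leadsto_a q_2\Rightarrow_M q$ for some $q_1,q_2$ and some $q$ that can broadcast $m$.

In the run of Lemma 5.1, the children have traces ${\uparrow}m$, ${\uparrow}m\,{\downarrow}a$ or ${\downarrow}a\,{\uparrow}m$. So $q_f$ is coverable if and only if either $q_{in}\Rightarrow_M q_f$, or some $(q,!!a,q')\in\Delta$ satisfies $q_{in}\Rightarrow_M q$ and $q'\Rightarrow_{M_a}q_f$. All of this is computed by polynomially many graph searches. ∎

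**Lemma 6.3.** *Fix $k$ and $c$. Then* Cover *is in P for protocols whose paths from $q_{in}$ have lead at most $k$ and at most $c$ receptions.*

*Proof.* By Lemma 5.3 we may work in $P^k$, whose paths also have at most $c$ receptions. In a run, delete the steps of all children whose messages are all ignored. At most $c$ children remain. Their traces, the upper trace and the last state are unchanged.

In Lemma 5.2 it is therefore enough to create at most $c$ tokens, and the VASS becomes a finite automaton of polynomial size. So $H$ can be computed in polynomial time, and $\mathcal W$ becomes a finite automaton of polynomial size for $\mathit{Tr}$. By Lemma 5.1, it remains to search the product of the local automaton of $P^k$ with at most $c$ copies of $\mathcal W$. ∎

### 6.3 Counting with a pair and a lasso

**Lemma 6.4.** *If $\mathcal D$ is live and has a pair and a lasso, then* Cover$(\mathcal D)$ *is ExpSpace-hard.*

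*Proof.* Take a VASS and a target control state. With a dummy counter, we may assume that every transition is an increment or a decrement. We use the conventions of Section 4.1.

An *$x$-token*, for a counter $x$, walks to the pair and follows it. It broadcasts $\mathsf{inc}_x$ on the first edge and $\mathsf{dec}_x$ on the last. In between, it fails on $\mathsf{reset}$.

The *controller* walks to the lasso $\beta\gamma$ and broadcasts $\mathsf{reset}$ on the first edge of $\beta$. It stores a control state of the VASS, starting with the initial one, and goes round $\gamma$ once per transition. The first edge of $\gamma$ receives the message $\mathsf{inc}_x$ or $\mathsf{dec}_x$ of this transition. After its reset, the controller fails on every such message for which its current state has no transition. The state $q_f$ is the one at the start of $\gamma$ that stores the target.

A computation of the VASS is simulated on a star, plus feeders. The controller is the center and sends $\mathsf{reset}$ before any token starts. Each increment uses a fresh token. Each decrement uses a token that has sent its increment and not yet its decrement.

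Conversely, a controller that reaches $q_f$ has received all increments and decrements sent by its neighbors since its reset. A neighbor that sends $\mathsf{dec}_x$ in this period has also sent its $\mathsf{inc}_x$ in this period, since otherwise it would have failed on $\mathsf{reset}$. So the controller has never received more decrements than increments of $x$. Its path is therefore a computation of the VASS. ∎

### 6.4 The classification

**Theorem 6.5.** *Let $\mathcal D$ be a live discipline that is receptive or deaf-start.*

1. *If $\mathcal D$ has a relay, then* Cover$(\mathcal D)$ *is undecidable.*
2. *If $\mathcal D$ has no relay, but has a pair and a lasso, then* Cover$(\mathcal D)$ *is ExpSpace-complete.*
3. *Otherwise,* Cover$(\mathcal D)$ *is in P.*

*Proof.* The lower bounds are Theorem 4.2 and Lemma 6.4. Assume now that $\mathcal D$ has $n$ nodes and no relay, and let $P$ obey $\mathcal D$.

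Suppose $\mathcal D$ is receptive. Then all its paths are alert. By Lemma 3.5, all executions of $P$ have lead at most $n$, and Theorem 5.11 gives membership in ExpSpace. Moreover $\mathcal D$ has a lasso: take a $b$-edge, and follow $r$-edges until a node repeats. In case 3 there is thus no pair, and Lemmas 3.5 and 6.2 apply.

Suppose $\mathcal D$ is deaf-start. Let $D$ be the set of states mapped to deaf nodes. Lemma 6.1 reduces the problem to polynomially many instances of Cover for protocols $P_C$. Each nonempty path of $P_C$ from $\iota$ has the profile of an alert path of $\mathcal D$ that begins with a $b$-edge. By Lemma 3.5 its lead is at most $n$, which gives membership in ExpSpace.

If there is no pair, such a path has at most one broadcast, and Lemma 6.2 applies. If there is no lasso, it has at most $n$ receptions, and Lemma 6.3 applies. ∎

Repeating the closed part of a relay gives paths of arbitrarily large lead. With Lemma 3.5, this shows that the hierarchy of Section 5 contains every decidable live receptive discipline.

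**Corollary 6.6.** *Let $\mathcal D$ be a live receptive discipline with $n$ nodes. Then* Cover$(\mathcal D)$ *is decidable if and only if the paths of $\mathcal D$ have bounded lead. In that case, all executions of all protocols that obey $\mathcal D$ have lead at most $n$.*

We end with the classes of Example 3.4. For three phases, use the relay made of the loop on $Q_1^b$ and the path $Q_1^b\to Q_2^r\to Q_3^b$. Only the first process in the proof of Theorem 4.2 then needs a feeder, and it needs only one. The topology built there is thus a line.

**Corollary 6.7.** *Over graph topologies,* Cover *is in P for wait-only protocols and ExpSpace-complete for 2-phase-bounded protocols. It is undecidable for $k$-phase-bounded protocols with $k\ge3$, both over graphs and over lines.*
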